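# The Depth of Counting in Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sälzer, Köcher, Kozachinskiy, Zetzsche and Lin proved that softmax transformers without positional encodings capture all semialgebraic counting properties. Their construction uses $d$ layers for polynomials of degree $d$. We show that two layers suffice for every degree if there are enough attention heads, and that one layer does not suffice with any number of heads. We then determine the optimal depth for every alphabet size $m\ge2$, degree $d$ and number of heads $H$. Up to absolute constant factors, it is
$$1+\frac{\log\binom{m+d}{d}}{\log(Hm)}.$$
In the original one-head model over a fixed alphabet, the depth thus drops from $d$ to $\Theta(\log d)$. The lower bound holds for arbitrary width and real weights. Average hard attention needs $\Omega(d)$ layers, so the saving is due to softmax. Finally, we show that causally masked softmax transformers capture the extension of C-RASP by polynomial inequalities, given threshold activations or a simple positional encoding.

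## 1 Introduction

Transformers (Vaswani et al., 2017) are often studied as recognizers of formal languages, and a basic test of such a model is how well it counts. A *counting property* is a language in which membership depends only on the numbers $x_1,\dots,x_m$ of occurrences of the letters. It is *semialgebraic of degree at most $d$* if it is a Boolean combination of conditions $p(x_1,\dots,x_m)>0$, for integer polynomials $p$ of degree at most $d$. Majority has degree one. Two nonlinear examples are
$$L_d:\ x_2\le x_1^d,\qquad\qquad \mathsf{COLL}:\ 2(x_1^2+x_2^2+x_3^2)<(x_1+x_2+x_3)^2 .$$
The second says that two independently sampled tokens coincide with probability less than $1/2$.

The main theorem of Sälzer et al. (2026) states that softmax transformers capture every semialgebraic counting property, using one head and neither positional encodings nor masking. Each layer of their construction raises the degree by one, which gives depth $d$ (their Proposition A.1). To our knowledge, no better bound was known. Their attention is uniform, so it makes no use of the exponential in softmax.

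**Research Question.** *Must the depth of a transformer grow with the degree of the counting property? If so, how fast?*

Unless stated otherwise, our transformers also have neither positional encodings nor masking. Write $M=M(m,d)=\binom{m+d}{d}$ for the number of monomials of degree at most $d$ in $m$ variables. Our first result makes the depth independent of the degree.

**Theorem 1.1.** *Every semialgebraic counting property of degree at most $d$ is recognized by a softmax transformer with two layers and at most $(2d+1)M$ heads. No softmax transformer with one layer recognizes $\mathsf{COLL}$, whatever its number of heads.*

Our main result covers every number of heads. Let $D(m,d,H)$ be the least $\ell\ge1$ such that every semialgebraic counting property of degree at most $d$ over $m$ letters is recognized by a softmax transformer with at most $\ell$ layers and at most $H$ heads per layer.

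**Theorem 1.2.** *For all $m\ge2$, $d\ge1$ and $H\ge1$, with absolute implied constants,*
$$D(m,d,H)=\Theta\left(1+\frac{\log M}{\log(Hm)}\right).$$

The case $H=1$ is the model of Sälzer et al. Table 1 lists some special cases.

| Alphabet | Heads | Previous upper bound | Optimal depth |
|---|---|---|---|
| fixed | $1$ | $d$ | $\Theta(\log d)$ |
| fixed | $H$ | $d$ | $\Theta(1+\log d/\log(2H))$ |
| $m=d$ | $1$ | $d$ | $\Theta(d/\log d)$ |
| $m\ge d^2$ | $1$ | $d$ | $\Theta(d)$ |
| $m\ge3$ | $(2d+1)M$ or more | $d$ | exactly $2$ |

*Table 1: Depth needed for all properties of degree at most $d$, where $d\ge2$.*

Sälzer et al. also showed that average hard attention transformers (AHATs) capture exactly the semialgebraic counting properties. No comparable saving is possible in that model.

**Theorem 1.3.** *An AHAT for $L_d$ needs at least $d/8$ layers, and a transformer with uniform attention needs at least $d$ layers. Both bounds hold for any number of heads.*

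Finally, Sälzer et al. ask whether softmax transformers capture the extension of C-RASP (Yang and Chiang, 2024) by polynomial inequalities. This extension is sensitive to order, and its counting conditions can be nested. Nesting calls for a way to turn a small positive number into a bit. For C-RASP itself, Yang and Chiang use layer normalization, and Huang et al. (2025) use threshold activations. We give a positive answer in two settings.

**Theorem 1.4.** *Every formula of polynomial C-RASP of nesting depth $k$ is recognized by a causally masked softmax transformer with $2k+1$ layers, whatever the degrees of its polynomials. The transformer can be chosen to use either*

1. *threshold and ReLU activations, and no positional encoding; or*
2. *only ReLU activations, and a positional encoding that is zero except at the start marker, where it is a polynomial in the input length.*

**Organization.** Section 2 fixes the model. Section 3 proves the upper bounds of Theorems 1.1 and 1.2, and Section 4 the lower bounds. Section 5 derives Theorems 1.3 and 1.4, and Section 6 discusses related work. Two proofs are completed in the appendix.

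## 2 Framework: Layers, Heads and Counts

### 2.1 Transformers

The letters are $1,\dots,m$, and $0$ is an end marker appended to the input word $w$. We write
$$x_a=|w|_a,\qquad x_0=1,\qquad N=|w|+1,\qquad f_a=x_a/N,\qquad \varepsilon=f_0=1/N .$$

Each position starts with a vector that depends only on its letter. A *head* consists of affine maps $Q,K,V$. On vectors $\mathbf u_1,\dots,\mathbf u_N$, position $i$ gives position $j$ the score $s_{ij}=\langle Q\mathbf u_i,K\mathbf u_j\rangle$ and receives
$$\frac{\sum_j e^{s_{ij}}\,V\mathbf u_j}{\sum_j e^{s_{ij}}}.$$
A *layer* applies a ReLU network, the same at each position, to $\mathbf u_i$ and the outputs of its heads. The word is accepted if, after the last layer, the first coordinate at the marker is positive.

A head is *uniform* if all its scores are zero. In an AHAT, a head instead averages $V\mathbf u_j$ over the positions of maximal score.

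As in Sälzer et al., arithmetic is exact, there is no layer normalization, and the dimensions and ReLU networks may have any finite size. Our constructions use rational weights and our lower bounds allow real weights, so Theorem 1.2 holds under both conventions.

### 2.2 Computing with counts

A *register* is a coordinate that holds the same number at all positions. Our constructions keep all earlier registers, as well as the indicators $\mathbf 1_a$ of the letter at the current position. ReLU networks compute rational linear combinations, minima and maxima. A signed number is stored as a difference of two coordinates.

We use a gadget of Sälzer et al. For $u\in[0,1]$,
$$u\,\mathbf 1_a=\mathrm{ReLU}(u+\mathbf 1_a-1).$$
Averaging this coordinate turns a register $u$ into the register $f_au$. One uniform head does this for any number of pairs $(u,a)$. Hence $k$ uniform layers compute $\mu(x)/N^k$ for all monomials $\mu$ of degree at most $k$. In Section 3, the first layer always computes $f_0,\dots,f_m$ in this way.

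A statement holds on *long inputs* if it holds whenever $N$ exceeds some $N_0$. Asymptotic estimates of stored numbers refer to $N\to\infty$ and are uniform over the inputs. Their constants, like $N_0$, may depend on the construction. Constants in bounds on the *number of layers* are absolute.

We say that a number $o_p$ *decides* $p$ if, on long inputs, it is positive when $p(x)>0$ and negative otherwise.

**Lemma 2.1.** *Suppose that a transformer computes $f_0,\dots,f_m$ and a number deciding each polynomial in the definition of a semialgebraic property $L$. Then $L$ is recognized with the same numbers of layers and heads.*

*Proof.* Using minima, maxima and negation, form a number $o$ that, for $N>N_0$, is positive exactly on $L$. For $c\in\mathbb N^m$, the number $\varepsilon-\sum_{a\ge1}|f_a-c_a\varepsilon|$ is positive exactly when $x=c$. Take these numbers for the finitely many count vectors $c$ of $L$ with $N\le N_0$, together with $\min(o,1-N_0\varepsilon)$, and output their maximum. All of this fits into the last ReLU network. ∎

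## 3 Capturing Semialgebraic Properties in Few Layers

A *marker head* has query $v$, key $v'\mathbf 1_0$ and value $u\mathbf 1_0$. Here $u,v$ are registers in $[0,1]$, and $v'$ is a linear combination of such registers. The marker gets score $s=vv'$ and all other positions get score $0$. The head therefore returns the register $u\,g(s)$, where
$$g(s)=\frac{e^s}{N-1+e^s}=\varepsilon\cdot\frac{e^s}{1+\varepsilon(e^s-1)}.$$
Since values are vectors, one head serves any number of registers $u$.

The last fraction is analytic in $(\varepsilon,s)$ on $[0,1]\times[-1,1]$ and equals $e^s$ at $\varepsilon=0$. Thus, for each fixed $k$,
$$\kappa_k:=g^{(k)}(0)=\varepsilon(1+O(\varepsilon)),\qquad g^{(k)}(s)=O(\varepsilon)\quad(|s|\le1).\tag{1}$$

### 3.1 Two layers

Powers can be extracted from a smooth function by finite differences, a classical idea in neural network approximation (Leshno et al., 1993; Pinkus, 1999). Here the step size shrinks with the input length, so that one fixed transformer is correct at all lengths.

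**Lemma 3.1.** *Let $p\in\mathbb Z[X_1,\dots,X_m]$ have degree at most $d$. There are rational linear forms $\Lambda_h$ and rationals $c_h$, for $1\le h\le(2d+1)M$, with the following property. Suppose that $z=\lambda\cdot(1,x_1,\dots,x_m)$, with integers $0\le x_a\le N$ and $0<\lambda=\Theta(\varepsilon^2)$. Then $o_p=\sum_h c_h\,g(\Lambda_h(z))$ decides $p$, and $|o_p|=\Omega(\varepsilon^{2d+1})$.*

*Proof.* Let $q$ be the form of degree $d$ in $m+1$ variables with $q(1,x)=2p(x)-1$. The forms of degree $d$ make up a space of dimension $M$. By polarization, it is spanned by $d$-th powers of rational linear forms. So $q=\sum_{j=1}^M \beta_jU_j^d$ for rationals $\beta_j$ and rational linear forms $U_j$.

By solving a Vandermonde system, choose rationals $r_0,\dots,r_{2d}$ such that $\sum_k r_kk^i$ equals $d!$ for $i=d$ and $0$ for all other $i\in\{0,\dots,2d\}$. Taylor's theorem and (1) give
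$$\sum_k r_k\,g(ks)=\kappa_ds^d+O(\varepsilon|s|^{2d+1}).$$
As $U_j(z)=O(\varepsilon)$, it follows that
$$\sum_{j,k}\beta_jr_k\,g(kU_j(z))=\kappa_d\lambda^d\,(2p(x)-1)+O(\varepsilon^{2d+2}).$$
The factor $\kappa_d\lambda^d$ is positive and of order $\varepsilon^{2d+1}$. The odd integer $2p(x)-1$ is positive exactly when $p(x)>0$. ∎

To prove the first part of Theorem 1.1, take $z=\varepsilon f$, so that $\lambda=\varepsilon^2$. Each score $\Lambda_h(z)=\varepsilon\cdot\Lambda_h(f)$ is available to a marker head in the second layer. The forms $kU_j$ can be chosen independently of $p$, so the same heads serve all polynomials. Lemma 2.1 finishes the proof.

### 3.2 Trading heads for layers

We turn to the upper bound of Theorem 1.2.

**Overall idea.** We store monomials only up to a common positive factor and a tiny relative error. This is enough to find the sign of an integer polynomial, and it lets a head multiply arbitrary stored monomials. We then factor the set of all monomials into few small sets, and multiply by a whole set at once.

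**Definition 3.2.** A *table* for a finite set $B$ of monomials is a family of registers $(z_\mu)_{\mu\in B}$ such that, on long inputs, $z_\mu\in[0,1]$ and
$$z_\mu=\lambda\,\mu(x)\,(1+O(\varepsilon^{d+1})).$$
The *scale* $\lambda>0$ may depend on the input, but not on $\mu$.

The frequencies form a table for $\{1,x_1,\dots,x_m\}$. Call a table *full* if it contains all monomials of degree at most $d$. Substituting the entries of a full table for the monomials of $2p-1$ gives $\lambda(2p(x)-1+O(\varepsilon))$, because $\mu(x)\le N^d$. This number decides $p$. By Lemma 2.1, it therefore suffices to compute a full table.

**Step I: A tiny register.** For $s_1,\dots,s_k\in[0,\sigma]$ with $\sigma\le\varepsilon$, put
$$\Delta(s_1,\dots,s_k)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\,g\Big(\sum_{i\in I}s_i\Big).$$
This is the integral of $g^{(k)}(t_1+\dots+t_k)$ over the box $\prod_i[0,s_i]$. By (1),
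$$\Delta(s_1,\dots,s_k)=\kappa_k\,s_1\cdots s_k\,(1+O(\sigma)).\tag{2}$$

Fix $k\ge2$. Set $\delta_0=\varepsilon$ and $\delta_{j+1}=\Delta(\delta_j,\dots,\delta_j)$, with $k$ arguments. Each step takes $k+1$ marker heads with query $\delta_j$, and $0<\delta_{j+1}\le\delta_j^k$ on long inputs. After $\lceil\log(d+1)/\log k\rceil$ steps, we have a register $\delta$ with
$$0<\delta\le\varepsilon^{d+1}.$$

**Step II: Two operations on tables.** Both use marker heads with query $\delta$.

A *product* turns tables for $A$ and $B$ into a table for $AB=\{\mu\nu:\mu\in A,\nu\in B\}$. For entries $u$ and $v$ of the two tables, (2) gives
$$u\,g(\delta v)-u\,g(0)=\kappa_1\delta\,uv\,(1+O(\delta)).$$
These numbers form the required table. They lie in $[0,\delta]$, since $0<g'<1$. The operation takes $|B|+1$ heads, however large $A$ is.

An *expansion* starts from a table $(z_0,\dots,z_m)$ of scale $\lambda$ for $\{1,y_1,\dots,y_m\}$, where $y_a$ is a positive power of $x_a$. It produces a table for a given set $B$ of monomials in the $y_a$ that is closed under taking divisors in these variables.

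Let $k\ge1$ be the largest degree in $B$, counted in the $y_a$. Closure under divisors gives $k+1\le|B|$. Write $\mu\in B$ as $y_{a_1}\cdots y_{a_k}$, padding with $y_0=1$. By (2),
$$\Delta(\delta z_{a_1},\dots,\delta z_{a_k})=\kappa_k(\delta\lambda)^k\,\mu(x)\,(1+O(\varepsilon^{d+1})).$$
These numbers form a table for $B$. Every score that occurs has the form $\delta(cz_0+\sum_{a\ge1}\beta_az_a)$ with $0\le c\le k$ and $y^\beta\in B$. So $|B|^2$ heads suffice.

**Step III: Factoring the monomials.** We will use the inequality
$$m\log(d+1)\le\log M+m\log m,\tag{3}$$
which follows from $M=\prod_{i=1}^m\frac{d+i}{i}\ge\big(\frac{d+1}{m}\big)^m$.

**Lemma 3.3.** *Let $W\ge m+1$ be an integer, let $T=\lceil\log M/\log W\rceil$, and suppose that $T\le d$. A full table can be obtained from the frequencies by at most $5T$ products and $\lceil5T/m\rceil$ expansions, each with $|B|\le mW$.*

*Proof.* First suppose that $T\le m$. Put $m'=\lfloor m/T\rfloor\ge m/(2T)$ and $d'=\lfloor d/T\rfloor\ge d/(2T)$. Split the variables into at most $\min(m,2T)$ groups of size at most $m'$. Let $B$ consist of the monomials of degree at most $d'$ whose variables lie in a single group. Since
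$$\binom{m'+d'}{d'}^T\le\binom{Tm'+Td'}{Td'}\le M\le W^T,$$
we have $|B|\le mW$. One expansion gives a table for $B$.

Consider a monomial of degree at most $d$, with degree $d_i$ in the $i$-th group. It is a product of $\sum_i\lceil d_i/d'\rceil\le d/d'+2T\le4T$ elements of $B$. As $1\in B$, a table for $B^{4T}$ is full.

Now suppose that $T>m$. Put $r=W-1$ and $J=\lceil\log(d+1)/\log r\rceil$. For $0\le j<J$, let
$$B_j=\{x_a^{cr^j}:1\le a\le m,\ 0\le c\le r\}.$$
Then $|B_j|=mr+1\le mW$. Each $B_j$ is an expansion of $\{1,x_1^{r^j},\dots,x_m^{r^j}\}$, which for $j\ge1$ is a subset of $B_{j-1}$. Writing exponents in base $r$ shows that a table for $B_0^m\cdots B_{J-1}^m$ is full.

This takes $J$ expansions and at most $mJ$ products. Since $W\ge3$, we have $\log r\ge\frac12\log W$. By (3), $mJ\le m+2(T+m)\le5T$. ∎

**Step IV: Counting layers.** Suppose that $H\ge(m+1)^4$, and put $W=\lfloor H^{1/4}\rfloor$. If $T>d$, use $d$ uniform layers. Otherwise, Step I with $k=W$ takes at most $T$ layers, because $d+1\le M$. Each operation in Lemma 3.3 needs at most $(mW)^2\le H$ heads, and so takes one layer. The depth is $O(T)$. Since $Hm\le(W+1)^5$, this is the bound of Theorem 1.2.

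### 3.3 One head

If $H<(m+1)^4$, then $\log(Hm)\le5\log(m+1)$. The rest of the upper bound therefore follows from the next statement.

**Proposition 3.4.** *$D(m,d,1)=O(T)$, where $T=\lceil\log M/\log(m+1)\rceil$.*

A single head has a separate score for each pair of letters, and we make each pair do the work of one marker head. Here we treat inputs in which every letter occurs. Appendix A removes this assumption.

If $d\le2T$, use $d$ uniform layers. So assume $d>2T$. For $k=\min(d,\lfloor\sqrt m\rfloor)$ we have $M\ge\binom{m+k}{k}\ge(m+1)^{k/2}$, and hence $k\le2T$. Thus $k=\lfloor\sqrt m\rfloor$. Together with (3), this gives
$$\sqrt m=O(T),\qquad\log(d+1)=O(T).\tag{4}$$
Marker heads can be run one per layer. So Step I, with two arguments in $\Delta$, yields $\delta$ in $O(T)$ layers.

**Correction factors.** Using the pair of letters $(b,a)$ will introduce an unwanted factor $f_bf_a$. To cancel it, put $\Pi=x_1\cdots x_m>0$. We compute a table $(\rho_{ba})$ for the monomials
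$$\Pi^2/(x_bx_a),\qquad 0\le b\le m,\quad1\le a\le m.$$

Let $h=\lceil\sqrt m\rceil$. Split the variables into at most $h$ blocks of size at most $h$, and let $\Pi_i$ be the product of the $i$-th block. With $4h$ uniform layers, compute a table for all monomials of degree at most $4h$. Then multiply it by $\{1,\Pi_i^2\}$ for each $i$ in turn, as in Step II. Each such product takes three layers.

The result contains $\Pi^2/(x_bx_a)$. Indeed, the blocks of $a$ and $b$ contribute a monomial of degree at most $4h$, and every other block contributes $\Pi_i^2$. By (4), we have used $O(T)$ layers. Moreover $\rho_{ba}\le\delta$, because the last operation was a product.

**Lemma 3.5.** *Given $(\rho_{ba})$, a product with $|B|\le m(m+1)$ takes three layers with one head.*

*Proof.* List the entries of the table for $B$ as $v_{ba}$, for $0\le b\le m$ and $1\le a\le m$, repeating entries if necessary. Index query and key coordinates by the same pairs. Coordinate $(b,a)$ of the query is $\rho_{ba}\mathbf 1_b$, and that of the key is $v_{ba}\mathbf 1_a$. The score from letter $b$ to letter $a\ge1$ is then $s_{ba}=\rho_{ba}v_{ba}\in[0,\delta]$, and $s_{b0}=0$.

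As values, use $u\mathbf 1_a$ for all entries $u$ of the table for $A$ and all $0\le a\le m$. Positions with letter $b$ receive
$$uf_ae^{s_{ba}}/Z_b\in[0,1],\qquad\text{where } Z_b=\sum_{c=0}^m f_ce^{s_{bc}}=1+O(\delta).$$
Multiply this coordinate by $\mathbf 1_b$ and average it in a uniform second layer. This gives the registers $t_{ba}=uf_bf_ae^{s_{ba}}/Z_b$. A uniform third layer computes, for $a\ge1$,
$$f_0t_{ba}-f_at_{b0}=uf_0f_bf_a\,\frac{e^{s_{ba}}-1}{Z_b}=\varepsilon\,(f_bf_a\rho_{ba})\,uv_{ba}\,(1+O(\delta)).$$
If $\lambda$ is the scale of $(\rho_{ba})$, then $f_bf_a\rho_{ba}=\varepsilon^2\lambda\Pi^2(1+O(\varepsilon^{d+1}))$. The factor $\varepsilon^2\lambda\Pi^2$ is positive and does not depend on $(b,a)$. So we have a table for $AB$. ∎

An expansion with $|B|\le m(m+1)$ can be replaced by $O(\log m)$ such products. To see this, let $B_{\le i}$ be the part of $B$ of degree at most $i$ in the $y_a$. A table for $B_{\le1}$ is given, $B_{\le2i}\subseteq B_{\le i}B_{\le i}$, and all degrees in $B$ are less than $|B|$.

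Now apply Lemma 3.3 with $W=m+1$. We obtain a full table in
$$O\big(T+\lceil5T/m\rceil\log m\big)=O(T)$$
layers, by (4). Together with Appendix A, this proves Proposition 3.4 and the upper bound of Theorem 1.2.

## 4 Characterizing the Optimal Depth

For the lower bounds, we consider only inputs in which every letter occurs. We begin with the case distinction used by Sälzer et al. (2026, Proposition 4.1).

Positions with the same letter carry the same vector throughout the computation. A *pattern* specifies, for each letter and each ReLU node, whether the ReLU is replaced by the identity or by zero. For an AHAT, it also specifies, for each letter and each head, a nonempty set of letters to attend to.

Once a pattern is fixed, every number in the computation is a real analytic function of $x\in(0,\infty)^m$. The *test functions* of a transformer are the inputs of its ReLU nodes, its output and, for an AHAT, the differences of its scores, taken over all patterns and letters. There are finitely many of them.

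**Lemma 4.1.** *If every test function has the same sign ($-$, $0$ or $+$) at the count vectors $x$ and $x'$, then the transformer accepts both or neither.*

*Proof.* Take the pattern followed on $x$. By induction in the order of evaluation, the agreement of signs shows that the computation on $x'$ follows the same pattern. The two outputs are then values of one test function. ∎

The number of test functions grows with the width. We show that they nevertheless all belong to one family whose number of parameters does not depend on the width. Put $R=1+H(m+1)^2$.

A set is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,<,+,\cdot,\exp)$. Wilkie (1996) proved that this structure is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals. We need two standard consequences (van den Dries, 1998, Chapters 3 and 4).

- **(O1)** The finite members of a definable family of sets have bounded size.
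- **(O2)** Let $\Gamma\subseteq\mathbb R^P\times\mathbb R^E$ be definable, with a finite fibre over each point of $\mathbb R^P$. Then its projection to $\mathbb R^E$ has dimension at most $P$. In particular, the projection is nowhere dense if $P<E$.

**Lemma 4.2.** *For all $m,H,\ell\ge1$, there is a definable family $(F_\theta)_{\theta\in\mathbb R^P}$ of analytic functions on $(0,\infty)^m$, with $P<R^{2\ell}$, that contains every test function of every softmax transformer with at most $\ell$ layers and at most $H$ heads.*

*Proof.* We define lists $\Phi_k$ of $R^k$ functions, starting from $\Phi_0=(1)$. Given $\Phi_k$, for each head $h$ and letters $a,b\in\{0,\dots,m\}$, let $s_{hba}$ be a linear combination of the $R^{2k}$ pairwise products of members of $\Phi_k$. Its coefficients are new parameters. Put
$$\alpha_{hba}=\frac{x_ae^{s_{hba}}}{\sum_{c=0}^mx_ce^{s_{hbc}}}.$$
The list $\Phi_{k+1}$ consists of $\Phi_k$ and all products $\alpha_{hba}\varphi$ with $\varphi\in\Phi_k$. Finally, $F_\theta$ is a linear combination of $\Phi_\ell$, again with new parameters. The family is definable, its members are analytic, and
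$$P=\sum_{k<\ell}(R-1)R^{2k}+R^\ell=\frac{R^{2\ell}-1}{R+1}+R^\ell<R^{2\ell}.$$

Now fix a transformer and a pattern. Suppose that the parameters so far are chosen such that all coordinates after layer $k$ lie in the span of $\Phi_k$; this holds for $k=0$. Scores in the next layer are inner products of affine images of these coordinates. So they equal the $s_{hba}$ for suitable parameters. At letter $b$, head $h$ returns $\sum_a\alpha_{hba}V\mathbf u_a$, whose coordinates lie in the span of $\Phi_{k+1}$. Under the pattern, all maps in the ReLU network are affine, so they preserve this span. The lemma follows by induction. ∎

**Proposition 4.3.** *For $m\ge2$, we have $D(m,d,H)\ge\log M/(4\log R)$.*

*Proof.* Let $\ell=D(m,d,H)$, take the family of Lemma 4.2, and put $E=M(m-1,d)-1$. For $c\in\mathbb R^E$, let $p_c(x_1,\dots,x_{m-1})$ be the polynomial of degree at most $d$ with constant term zero and remaining coefficients $c$. Consider the curve
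$$\gamma(t)=\big(t,\,t^{d+1},\dots,t^{(d+1)^{m-2}}\big),$$
and put $\pi_c(t)=p_c(\gamma(t))$. Distinct nonconstant monomials of degree at most $d$ become distinct positive powers of $t$. Hence
$$|\pi_c(t)-\pi_{c'}(t)|\to\infty\quad\text{as }t\to\infty,\qquad\text{whenever }c\ne c'.\tag{5}$$

Let $Z_\theta(t)$ be the set of isolated zeros of $y\mapsto F_\theta(\gamma(t),y)$ on $(0,\infty)$. It is finite by o-minimality. By (O1), its size is at most some $K$. Define
$$\Gamma=\{(\theta,c):\text{for all large real }t,\text{ some }y\in Z_\theta(t)\text{ has }|y-\pi_c(t)|\le1\}.$$
This set is definable. By (5), different vectors $c$ eventually need different zeros, so each $\theta$ is paired with at most $K$ vectors $c$.

We claim that every $c$ with positive rational entries lies in the projection of $\Gamma$. The property $x_m>p_c(x_1,\dots,x_{m-1})$ is semialgebraic of degree at most $d$, so some transformer with at most $\ell$ layers and $H$ heads recognizes it. For each large integer $t$, put $y_t=\lfloor\pi_c(t)\rfloor\ge1$. The transformer rejects $(\gamma(t),y_t)$ and accepts $(\gamma(t),y_t+1)$.

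By Lemma 4.1, some test function has different signs at these two points. As a function of $y$, it has a zero in $[y_t,y_t+1]$. That zero is isolated, because the function is analytic and not identically zero. There are finitely many test functions, so a single $F_\theta$ works for infinitely many integers $t$. The set of real $t$ for which $Z_\theta(t)$ meets $[\pi_c(t)-1,\pi_c(t)+1]$ is thus definable and unbounded above. By o-minimality, it contains all large $t$. This proves the claim.

The projection of $\Gamma$ is therefore dense in the positive orthant, and (O2) gives $E\le P$. So $M(m-1,d)\le R^{2\ell}$. Finally,
$$M(m,d)=\tfrac{m+d}{m}\,M(m-1,d)\le M(m-1,d)^2\le R^{4\ell},$$
since $\frac{m+d}{m}\le d+1\le M(m-1,d)$. ∎

As $R\le(Hm)^4$ for $m\ge2$, this completes the proof of Theorem 1.2.

**Inexpressibility with one layer.** Proposition 4.3 gives no information when $H$ is very large. The second part of Theorem 1.1 therefore needs a separate argument, which is given in Appendix B.

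## 5 Applications

### 5.1 Comparison with average hard attention

*Proof of Theorem 1.3.* Consider an AHAT with $\ell$ layers over two letters, and fix a pattern. A head attending to the set $S$ gives letter $a\in S$ the total weight $x_a/\sum_{c\in S}x_c$. This weight is a polynomial of degree at most four divided by
$$G=(1+x_1)(1+x_2)(x_1+x_2)(1+x_1+x_2).$$
By induction, every coordinate and every ReLU input in layer $k$ is a polynomial of degree at most $4k$ divided by $G^k$. Scores are quadratic in the coordinates. So every test function has the sign of a polynomial of degree at most $8\ell$. For uniform attention, the weights are $x_a/N$ and no scores are compared, so degree $\ell$ suffices.

Now take a nonzero polynomial of degree less than $d$. Its monomials $x_1^ix_2^j$ have distinct values of $i+dj$. The monomial with the largest value dominates at both $(t,t^d)$ and $(t,t^d+1)$. Hence the polynomial has the same sign at these two points for large $t$. Only the first point belongs to $L_d$. Lemma 4.1 therefore forces $8\ell\ge d$, and $\ell\ge d$ in the uniform case. ∎

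Thus the construction of Sälzer et al. has exactly the optimal depth among those with uniform attention. One softmax head is exponentially more economical in depth than any number of average hard heads.

**Corollary 5.1.** *Without positional encodings or masking, two-layer softmax transformers recognize a strict superset of the languages recognized by one-head AHATs of arbitrary depth.*

*Proof.* The latter languages are semialgebraic (Sälzer et al., 2026, Theorem 1.2), so Theorem 1.1 gives the inclusion.

For strictness, use a head with scores $0,1,0$ and values $0,1,-1$ on the letters $0,1,2$. It recognizes $x_2<e\,x_1$. Since $e$ is transcendental, the top-degree part of a nonzero integer polynomial does not vanish at $(1,e)$. For large $t$, such a polynomial therefore has the same sign at $(t,\lfloor et\rfloor)$ and $(t,\lfloor et\rfloor+1)$. So this property is not semialgebraic. ∎

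### 5.2 C-RASP with polynomials

We use the logical form of C-RASP. Formulas of *polynomial C-RASP* are built from letters, Boolean connectives and conditions
$$p(\#\varphi_1,\dots,\#\varphi_r)>0,$$
where $p$ is an integer polynomial. At position $i$, the term $\#\varphi$ counts the positions $1\le j\le i$ that satisfy $\varphi$. A nonempty word is accepted if the formula holds at its last position. The nesting depth is that of $\#$. Ordinary C-RASP is the case of linear $p$.

In a *causally masked* transformer, we put the marker at position $0$. Position $i$ attends to positions $0,\dots,i$, and the decision is read at the last position. A threshold activation maps positive numbers to $1$ and all others to $0$.

*Proof of Theorem 1.4.* At position $i$, write $N=i+1$ and $\varepsilon=1/N$. We store the truth value of each subformula as a bit, set to $0$ at the marker. The first layer computes $\varepsilon$, the subformulas of depth zero, and a bit $\varphi_0$ for "$i=1$". This last bit is a piecewise linear function of $\varepsilon$.

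Consider a condition $p(\#\varphi_1,\dots,\#\varphi_r)>0$ whose arguments have been computed. Put $x_a=\#\varphi_a$, so that $x_0=1$ at every position $i\ge1$. In one layer, a uniform head returns $x_a/N$, and a head that gives the marker score $1$ returns $x_a/(N-1+e)$. Their difference is
$$z_a=\lambda x_a,\qquad\lambda=\frac{e-1}{N(N-1+e)}=\Theta(\varepsilon^2).$$

In the next layer, a head with query $\Lambda_h(z)$, key $\mathbf 1_0$ and value $\mathbf 1_0$ returns $g(\Lambda_h(z))$. Let $d\ge1$ bound the degrees in the formula. By Lemma 3.1, every position with $N>N_0$ obtains a number $o_p$ of the correct sign, with $|o_p|=\Omega(N^{-2d-1})$.

In the first setting, a threshold turns $o_p$ into a bit. In the second, let the positional encoding give the marker the number $C(|w|+1)^{2d+1}$, and use this coordinate as the value in place of $\mathbf 1_0$. For large $C$, we get $|o_p|\ge1$, and clipping to $[0,1]$ gives the bit.

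It remains to treat positions with $N\le N_0$. Their indicator is a piecewise linear function of $\varepsilon$. Only finitely many rational vectors $(\varepsilon,x_1/N,\dots,x_r/N)$ occur at them, so a ReLU network can look up the answer.

Conditions of the same depth are handled in parallel, and Boolean connectives by the ReLU networks. Each level of nesting thus costs two layers. ∎

**Remark.** Sälzer et al. also ask whether masked softmax transformers capture counting properties that are not semialgebraic. With a start marker, two uniform layers already do. The first computes $1/(i+1)$. The second computes $(x_1-h_N)/N$, where $h_N=\sum_{j\le N}1/j$, so the property $x_1>h_N$ over two letters is recognized. Along $x_1\sim\ln N$, distinct monomials in $(x_1,N)$ have distinct orders of growth. Each polynomial therefore eventually has the same sign at $x_1=\lfloor h_N\rfloor$ and $x_1=\lfloor h_N\rfloor+1$, so the property is not semialgebraic.

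## 6 Concluding Remarks

**Related Work.** The closest work is Sälzer et al. (2026). From it we take the model, multiplication by frequencies, homogenization by the marker, and the enumeration of patterns.

Building polynomials from Taylor expansions of an activation is standard for feedforward networks (Leshno et al., 1993; Pinkus, 1999), as is saving resources by repeated multiplication (Rolnick and Tegmark, 2018). Kozachinskiy et al. (2026) use expansions of attention outputs to compute parity with positional encodings.

For one attention-only layer and a fixed input length, Hsu and Xu (2026) and Viswanathan et al. (2026) determine the number of heads needed for symmetric Boolean functions. In that setting, Rajaraman et al. (2026) prove lower bounds by a parameter count that does not depend on the width. Lemma 4.2 is a count of this kind for many layers. The description of one layer by ratios of affine functions, used in Appendix B, appears in several of these works.

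Dooley et al. (2026) use real geometry to bound the VC dimension of deep softmax transformers of fixed size, and deduce that some counting properties over six letters are inexpressible. Dimension arguments for neural networks in o-minimal structures go back at least to Sontag (1997). Yang et al. (2025) prove a depth hierarchy for C-RASP and for masked transformers of restricted precision.

**Future Work.** Our constructions save depth at the cost of precision. The two-layer transformer compares numbers as small as order $N^{-2d-1}$, against $N^{-d}$ for uniform attention, and the one-head construction uses still higher powers of $1/N$. We have not optimized the width, and we make no claim about learnability. The trade-off between depth, width and precision remains open.

Proposition 4.3 also does not name a hard polynomial. In particular, we do not know whether $L_d$ itself needs $\Omega(\log d)$ layers with one softmax head.

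## A Inputs with absent letters

We complete the proof of Proposition 3.4. The *support* of an input is the set of letters from $\{1,\dots,m\}$ that occur in it.

For each set $S$ of at least two letters, set the variables outside $S$ to zero and apply Section 3.3 over the alphabet $S$. This gives a one-head transformer $\mathcal T_S$ whose outputs $o_{p,S}$ decide the given polynomials on inputs with support $S$. Its first layer is uniform. On long inputs with support $S$, each of its query coordinates equals $0$, some $\delta_j$ or some $\rho_{ba}$, and so lies in $[0,\varepsilon]$.

If $|S|=1$, each polynomial has constant sign on long inputs, and we take $o_{p,S}=\pm1$ accordingly.

For $|S|=k\ge2$, the depth of $\mathcal T_S$ is $O(1+\tau(k))$, where
$$\tau(k)=\frac{\log M(k,d)}{\log(k+1)}=\sum_{j=1}^d\frac{\log(1+k/j)}{\log(1+k)}.$$
With $u=\ln(1+k)$, the $j$-th summand is $\psi(u)/u$ for $\psi(u)=\ln((j-1+e^u)/j)$. The function $\psi$ is convex and vanishes at $0$, so $\psi(u)/u$ is nondecreasing. Hence $\tau(k)\le\tau(m)\le T$.

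Pad all $\mathcal T_S$ to a common depth $O(T)$ with layers that copy their input. Run them in disjoint blocks of coordinates, embedding letters outside $S$ as zero in block $S$. The shared uniform first layer also computes the frequencies, and from them the registers
$$\eta_S=\mathrm{ReLU}\Big(\min\big(\varepsilon,\min_{a\in S}f_a\big)-\sum_{a\in\{1,\dots,m\}\setminus S}f_a\Big).$$
We have $\eta_S=\varepsilon$ if the support is $S$, and $\eta_S=0$ otherwise.

Before each later layer, the ReLU network clips every query coordinate of block $S$ to $[-\eta_S,\eta_S]$. The single head uses the concatenations of all clipped queries, all keys and all values.

On a long input with support $S$, the queries of block $S$ are unchanged and all other queries are zero. The head thus has exactly the scores of $\mathcal T_S$. By induction on the layers, block $S$ carries out the computation of $\mathcal T_S$.

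Finally, clip $o_{p,S}$ to $[-\eta_S,\eta_S]$ and sum over $S$. The sum decides $p$ for every support, and Lemma 2.1 applies. ∎

## B One layer does not suffice

We prove the second part of Theorem 1.1. The property $\mathsf{COLL}$ is given by $q(x)>0$, where
$$q(x)=(x_1+x_2+x_3)^2-2(x_1^2+x_2^2+x_3^2)=-(x_1-x_2)^2+2x_3(x_1+x_2)-x_3^2 .$$
This form is nondegenerate, and hence irreducible. It vanishes at $(1,1,4)$. So its zero set contains infinitely many rays in the positive orthant, and $q$ changes sign across each of them.

Let $U$ be a linear form with positive coefficients. A nonzero real vector with $U(x)=0$ has coordinates of both signs. After permuting its coordinates and possibly negating it, we have $x_1,x_2\ge0>x_3$, and then $q(x)<0$. Thus
$$q\text{ is negative definite on the plane }U=0.\tag{6}$$

Suppose that a one-layer softmax transformer recognizes $\mathsf{COLL}$. Its scores are constants. Each test function $F$ is therefore a sum of ratios of affine functions, whose denominators $\sum_{a=0}^3e^{s_a}x_a$ have positive coefficients. For $\xi$ in the positive orthant, $F(\xi/t)$ extends to an analytic function of $(t,\xi)$ near $t=0$. Expanding each ratio as a geometric series gives
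$$F(\xi/t)=\sum_{k\ge0}t^kF_k(\xi),\qquad F_k=\sum_h\frac{A_{hk}}{U_h^{k+1}},$$
where $A_{hk}$ and $U_h$ are linear forms and each $U_h$ has positive coefficients.

Suppose that $F$ is not identically zero, and let $F_k$ be its first nonzero coefficient. We claim that $F_k$ vanishes on only finitely many positive rays of the cone $q=0$.

Merge terms with proportional denominators, drop zero terms and cancel common factors. This gives
$$F_k=\sum_jA_j/U_j^{n_j},$$
where the $U_j$ are pairwise nonproportional. Each $A_j$ is a nonzero constant or a linear form that is not a multiple of $U_j$, and it is constant if $n_j=0$.

If all $n_j$ are zero, then $F_k$ is a nonzero constant and the claim holds. Otherwise, say $n_1\ge1$. The homogeneous polynomial $F_k\prod_jU_j^{n_j}$ restricts on the plane $U_1=0$ to
$$A_1\prod_{j\ne1}U_j^{n_j}.$$
This restriction is nonzero and splits into real linear factors. By (6), the restriction of $q$ does not divide it. Hence $q$ does not divide $F_k\prod_jU_j^{n_j}$, and the claim follows from Bézout's theorem.

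There are finitely many test functions. So we can choose a positive $\xi^*$ with $q(\xi^*)=0$ at which none of their first nonzero coefficients vanishes. For each nonzero $F$, the function $t^{-k}F(\xi/t)$ is continuous and nonzero at $(0,\xi^*)$. Hence every test function has constant sign on the points $\xi/t$ with $\xi$ near $\xi^*$ and $t>0$ small.

Choose rational points $\xi^+$ and $\xi^-$ near $\xi^*$ with $q(\xi^+)>0>q(\xi^-)$, and let $1/t$ be a large common multiple of their denominators. By Lemma 4.1, the transformer gives the same answer on the count vectors $\xi^+/t$ and $\xi^-/t$. Only the first belongs to $\mathsf{COLL}$, a contradiction. ∎
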